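\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\widetilde{\bm f}}
\newcommand{\tih}{\widetilde{\bm h}}
\newcommand{\tg}{\widetilde{\bm\gamma}}
\newcommand{\tmu}{\widetilde{\bm\mu}}
\newcommand{\tR}{\widetilde{\bm R}}
\newcommand{\tP}{\widetilde{\bm P}}

\title{A Short Consistency Proof for Network Classifiers\\ Based on Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the consistency theorem of Bordignon, Vlaski, Matta and Sayed for Social Machine Learning (SML), a strategy in which locally trained classifiers cooperate over a graph. The existing argument controls separately the expected risk of the trained classifiers and the error of their training means. We show that this expected risk need not be estimated at all. The inequality $y+1/y\geq 2$, applied on the training set, reduces both consistency conditions to a single supremum per agent, in which the classifier appears linearly. One symmetrization and one application of McDiarmid's inequality finish the proof. The argument uses no contraction inequality and no free parameter, and it yields a stronger bound than the original. Two examples show that the conventions under which we read the original statement are necessary.
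\end{abstract}

\section{Introduction and Related Work}

In social learning, agents on a graph identify an unknown state by exchanging opinions formed from streaming data~\cite{jadbabaie,lalitha,asl,book}. The classical algorithms take the likelihoods as given. Bordignon, Vlaski, Matta and Sayed~\cite{source} replaced the likelihoods by trained classifiers and called the resulting strategy Social Machine Learning (SML). Their main result, Theorem~1 in~\cite{source}, states that training produces a consistent network except with exponentially small probability.

The proof is only sketched in~\cite{source}. A complete treatment, with a network-averaged bound, appears in~\cite{journal}. Hu, Bordignon, Kayaalp and Sayed~\cite{hu} carried the technique over to other convex losses and to positive margins, and Hu, Kayaalp and Sayed~\cite{hu26} extended the result to inexact training. To our knowledge, the existing proofs all take the following route. Jensen's inequality shows that a small expected risk forces a gap of at least $2d$ between the two class-conditional means of the classifier. A uniform law of large numbers for the losses shows that the trained classifiers have small expected risk; expressing this law through the complexity of the classifiers takes the Ledoux--Talagrand contraction inequality~\cite{lt}. A second uniform law places the decision threshold within $d$ of the midpoint of the gap. The parameter $d$ trades the two estimates against each other.

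We compare each class-conditional mean with the threshold directly, and we discard the nonlinear part of the loss \emph{before} any probabilistic estimate is made. As a result, $i)$ the generalization bound for the risk and the contraction inequality are not needed; $ii)$ one deviation bound replaces the two uniform laws; and $iii)$ the parameter $d$ disappears, together with one of the two sums in the original bound. No new tool is brought in to compensate.

The individual ingredients are classical. Combining symmetrization with McDiarmid's inequality~\cite{mcdiarmid} is the usual method for Rademacher bounds~\cite{koltchinskii,bm}, and it underlies the earlier proofs as well. Comparing an empirical minimizer with one fixed function is a textbook step~\cite[Ch.~26]{ssbd}. The splitting of the logistic loss into a linear and an even part appears in~\cite{jj} and is used for generalization bounds in~\cite{patrini}, while bounding a convex loss by its tangent at zero is familiar from the study of calibration~\cite{bjm}. Our contribution is the reduction \eqref{eq:g}--\eqref{eq:key} below.

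\emph{Notation:} Bold symbols are random, a tilde marks quantities that come from training, and $[x]_+\triangleq\max\{x,0\}$. We omit the index $N$ that~\cite{source} attaches to training quantities. As usual, the minimizers below are assumed to exist, and they and all suprema are assumed to be measurable.

\section{The Decision-Making Problem}

There are $K$ agents and an unknown state $\gamma\in\Gamma\triangleq\{-1,+1\}$. Given $\gamma$, agent $k$ receives features $\bm h_{k,1},\bm h_{k,2},\ldots\in\mathcal H_k$, drawn independently over time from an unknown likelihood $L_k(h|\gamma)$. The agents communicate through a primitive left-stochastic matrix $A=[a_{\ell k}]$, whose Perron eigenvector satisfies
\begin{equation}
A\pi=\pi,\qquad \sum_{k=1}^K\pi_k=1,\qquad \pi_k>0 .
\end{equation}

\section{Local Classifiers}

Agent $k$ holds $N_k$ i.i.d.\ training pairs $(\tih_{k,n},\tg_{k,n})$ with distribution $p_k(h,\gamma)=\frac12L_k(h|\gamma)$. The training sets of different agents may be dependent in any way; in particular, they may share their labels. For a function $g(h,\gamma)$, we write its mean under $p_k$ and its training average as
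\begin{equation}
P_k[g]\triangleq\E_{(\bm h,\bm\gamma)\sim p_k}\,g(\bm h,\bm\gamma),
\qquad
\tP_k[g]\triangleq\frac1{N_k}\sum_{n=1}^{N_k}g(\tih_{k,n},\tg_{k,n}).
\end{equation}
If $g$ depends on the training set, it is held fixed when $P_k[g]$ is computed.

The classifier of agent $k$ is chosen from a class $\mathcal F_k$ of real functions on $\mathcal H_k$. The expected and empirical logistic risks of $f\in\mathcal F_k$ are
\begin{equation}
R_k(f)\triangleq P_k\big[\log(1+e^{-\gamma f(h)})\big],
\qquad
\tR_k(f)\triangleq\tP_k\big[\log(1+e^{-\gamma f(h)})\big].
\end{equation}
The \emph{target model} $f_k^o$ minimizes $R_k$ over $\mathcal F_k$, and the \emph{trained model} $\tf_k$ minimizes $\tR_k$ over $\mathcal F_k$. The network target risk, and its distance from the risk $\log2$ of the zero function, are
\begin{equation}
R(f^o)\triangleq\sum_{k=1}^K\pi_kR_k(f_k^o),\qquad \Lambda\triangleq\log2-R(f^o).
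\end{equation}

\section{Social Machine Learning}

For $f\in\mathcal F_k$ and $s\in\Gamma$, define the class-conditional mean and the training mean
\begin{equation}
\mu_k^s(f)\triangleq\E_{\bm h\sim L_k(\cdot|s)}f(\bm h),\qquad \tmu_k(f)\triangleq\tP_k[f(h)],
\end{equation}
together with their network averages at the trained models,
\begin{equation}
\mu^s(\tf)\triangleq\sum_{k=1}^K\pi_k\mu_k^s(\tf_k),\qquad
\tmu(\tf)\triangleq\sum_{k=1}^K\pi_k\tmu_k(\tf_k).
\end{equation}
We abbreviate the superscripts $\pm1$ to $\pm$. In the SML strategy, agent $k$ decides at time $i$ by the sign of
\begin{equation}
\bm\lambda_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\Big((1-\delta)\bm\lambda_{\ell,i-1}+\delta\big(\tf_\ell(\bm h_{\ell,i})-\tmu_\ell(\tf_\ell)\big)\Big).
\end{equation}
The steady-state error probability vanishes with the step-size $\delta$ when $\tmu(\tf)$ lies strictly above $\mu^-(\tf)$ and strictly below $\mu^+(\tf)$~\cite{asl,source}. This fact is not used below, but it motivates the definition of the \emph{probability of consistent learning}:
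\begin{equation}
P_c\triangleq\P\Big(\mu^+(\tf)>\tmu(\tf),\ \ \mu^-(\tf)<\tmu(\tf)\Big).
\label{eq:pc}
\end{equation}

\subsection{SML Consistency}

Let $\bm r_1,\bm r_2,\ldots$ be independent uniform signs, independent of the data. We measure the complexity of $\mathcal F_k$ exactly as in~\cite{source}, by
\begin{equation}
\rho_k\triangleq2\,\E\,\bm S_k(\bm r),\qquad\text{where}\quad
\bm S_k(v)\triangleq\bigg|\sup_{f\in\mathcal F_k}\frac1{N_k}\sum_{n=1}^{N_k}v_nf(\tih_{k,n})\bigg|.
\label{eq:rho}
\end{equation}
Moving the absolute value inside the supremum can only increase $\rho_k$, so our results also hold with that definition.

\begin{theorem}[\textbf{SML Consistency}]\label{the:main}
Suppose that $R(f^o)<\log2$ and that, for some $B>0$, $|f(h)|\leq B$ for all $k$, $f\in\mathcal F_k$ and $h\in\mathcal H_k$. Then
\begin{equation}
P_c\geq1-\sum_{k=1}^K\exp\left\{-\frac{\big[\frac23\Lambda-\rho_k\big]_+^2N_k}{2B^2}\right\}.
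\label{eq:new}
\end{equation}
In particular, for every $d\in(0,-\log(e^{R(f^o)}-1))$, with $\Delta\triangleq\log(1+e^{-d})$,
\begin{equation}
P_c\geq1-2\sum_{k=1}^K\exp\left\{-\frac{(d-\rho_k)^2N_k}{2B^2}\right\}
-\sum_{k=1}^K\exp\left\{-\frac{\big[\frac{\Delta-R(f^o)}2-\rho_k\big]_+^2N_k}{2B^2}\right\}.
\label{eq:old}
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is Theorem~1 of~\cite{source}, with two conventions made explicit. The bound on the classifiers, printed there as $f_k(h_k)<B$, is two-sided. The last exponent, printed there without the positive part, counts only when $\rho_k$ is below the level from which it is subtracted. Later versions of the theorem include hypotheses of both kinds~\cite{hu,hu26}, and Section~\ref{sec:examples} shows that the statement is false if either convention is dropped.

We use two standard facts about i.i.d.\ variables $\bm x_1,\ldots,\bm x_N$. The first is \emph{McDiarmid's inequality}~\cite{mcdiarmid}, for which independence alone suffices: if $\bm z=F(\bm x_1,\ldots,\bm x_N)$ and $F$ changes by at most $c_n$ when only its $n$th argument changes, then
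\begin{equation}
\P(\bm z\geq\E\bm z+t)\leq\exp\Big\{-2t^2\Big/\textstyle\sum_{n=1}^Nc_n^2\Big\},\qquad t\geq0 .
\label{eq:mcd}
\end{equation}
The second is \emph{symmetrization}: for a uniformly bounded class of functions $u$,
\begin{equation}
\E\sup_u\sum_{n=1}^N\big(u(\bm x_n)-\E u(\bm x_n)\big)\leq2\,\E\sup_u\sum_{n=1}^N\bm r_nu(\bm x_n).
\label{eq:sym}
\end{equation}
To verify \eqref{eq:sym}, take an independent copy $(\bm x_n')$ of the sample and bound the left side by $\E\sup_u\sum_n(u(\bm x_n)-u(\bm x_n'))$. Since $\bm x_n$ and $\bm x'_n$ can be swapped, multiplying the $n$th difference by $\bm r_n$ leaves this expectation unchanged. Splitting the supremum in two gives the right side.

\begin{proof}[Proof of Theorem~\ref{the:main}]
Fix an agent $k$. For $f\in\mathcal F_k$ and $s\in\Gamma$, let
\begin{equation}
g_{f,s}(h,\gamma)\triangleq(\gamma+s)f(h)+2\log\big(1+e^{-\gamma f_k^o(h)}\big),
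\qquad
\bm Z_k\triangleq\sup_{f,s}\big(\tP_k[g_{f,s}]-P_k[g_{f,s}]\big).
\label{eq:g}
\end{equation}

\emph{Reduction to $\bm Z_k$.} The factor $\gamma+s$ equals $2s$ when $\gamma=s$, which has probability $1/2$, and vanishes otherwise. Hence
\begin{equation}
P_k[g_{f,s}]=s\mu_k^s(f)+2R_k(f_k^o).
\label{eq:pop}
\end{equation}
On the training set, for $f=\tf_k$,
\begin{equation}
\tP_k[g_{f,s}]
\stackrel{\text{(a)}}{\geq}s\tmu_k(f)+\tP_k\Big[\gamma f(h)+2\log\big(1+e^{-\gamma f(h)}\big)\Big]
\stackrel{\text{(b)}}{\geq}s\tmu_k(f)+2\log2,
\label{eq:emp}
\end{equation}
where (a) uses $\tR_k(f_k^o)\geq\tR_k(\tf_k)$, and (b) uses $x+2\log(1+e^{-x})=2\log(e^{x/2}+e^{-x/2})\geq2\log2$. Subtracting \eqref{eq:pop} from \eqref{eq:emp} and averaging over the agents with weights $\pi_k$, we obtain
\begin{equation}
s\big(\mu^s(\tf)-\tmu(\tf)\big)\geq2\Lambda-\sum_{k=1}^K\pi_k\bm Z_k,\qquad s=\pm1 .
\label{eq:key}
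\end{equation}
Both conditions in \eqref{eq:pc} therefore hold unless $\bm Z_k\geq2\Lambda$ for some $k$.

\emph{Tail of $\bm Z_k$.} The logarithmic term in \eqref{eq:g} does not depend on $(f,s)$, so its contribution comes out of the supremum and has mean zero. Applying \eqref{eq:sym} to the functions $(\gamma+s)f(h)$ gives
\begin{equation}
\E\bm Z_k\leq2\,\E\sup_{f,s}\frac1{N_k}\sum_{n=1}^{N_k}\bm r_n(\tg_{k,n}+s)f(\tih_{k,n})
\leq2\,\E\big(\bm S_k(\bm r')+\bm S_k(\bm r)+\bm S_k(-\bm r)\big)=3\rho_k,
\label{eq:mean}
\end{equation}
where $\bm r_n'\triangleq\bm r_n\tg_{k,n}$. The equality holds because, given the training set, each of $\bm r'$, $\bm r$ and $-\bm r$ is a vector of independent uniform signs.

The first term of $g_{f,s}$ lies in $[-2B,2B]$, and the second lies in an interval of length $2\log\frac{1+e^B}{1+e^{-B}}=2B$. Replacing one training pair thus changes $\bm Z_k$ by at most $6B/N_k$. By \eqref{eq:mcd} and \eqref{eq:mean},
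\begin{equation}
\P(\bm Z_k\geq2\Lambda)\leq\exp\left\{-\frac{2[2\Lambda-3\rho_k]_+^2N_k}{36B^2}\right\}
=\exp\left\{-\frac{\big[\frac23\Lambda-\rho_k\big]_+^2N_k}{2B^2}\right\}.
\end{equation}
Summing over $k$ proves \eqref{eq:new}. Finally, $d>0$ gives $\Delta<\log2$, so that $\frac12(\Delta-R(f^o))<\frac12\Lambda<\frac23\Lambda$. The sum in \eqref{eq:new} is therefore at most the last sum in \eqref{eq:old}.
\end{proof}

The proof shows that the first sum in \eqref{eq:old} can be deleted. Moreover, \eqref{eq:new} tolerates complexities up to $\frac23\Lambda$, whereas \eqref{eq:old} requires $\rho_k<\frac12\Lambda$ whatever the choice of $d$. When $\rho_k\to0$ as $N_k$ grows, the exponential rate in \eqref{eq:new} is at least $16/9$ times the best rate obtainable from \eqref{eq:old}.

\subsection{Network-Averaged Complexity}

The bounds in~\cite{journal,hu,hu26} depend on a network average of the complexities, so that one overly complex classifier need not make them vacuous. Following their idea of concentrating the network average itself, we get a bound of this kind from \eqref{eq:key} as well.

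\begin{corollary}[\textbf{Network-Averaged Bound}]\label{cor:net}
In the setting of Theorem~\ref{the:main}, suppose that the blocks $\bm x_n\triangleq\big((\tih_{k,n},\tg_{k,n})\big)_{k:N_k\geq n}$ are independent over $n$. Let $\rho\triangleq\sum_k\pi_k\rho_k$ and $N_\pi\triangleq\big(\sum_k\pi_k/\sqrt{N_k}\big)^{-2}$. Then
\begin{equation}
P_c\geq1-\exp\left\{-\frac{\big[\frac23\Lambda-\rho\big]_+^2N_\pi}{2B^2}\right\}.
\label{eq:net}
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:mean}, the variable $\bm z=\sum_k\pi_k\bm Z_k$ has mean at most $3\rho$. Replacing $\bm x_n$ changes it by at most the $n$th entry of $c=6B\sum_k\pi_kv_k$, where $v_k$ has its first $N_k$ entries equal to $1/N_k$ and the others equal to zero. The triangle inequality gives $\|c\|_2\leq6B/\sqrt{N_\pi}$. By \eqref{eq:key} we have $1-P_c\leq\P(\bm z\geq2\Lambda)$, and \eqref{eq:mcd} yields \eqref{eq:net}.
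\end{proof}

\section{Illustrative Examples}\label{sec:examples}

We close by showing that neither convention stated after Theorem~\ref{the:main} can be removed. Both examples have $K=1$ and $B=2$, and we drop the agent index.

\emph{The positive part is necessary.} Let $L(\cdot|+1)$ and $L(\cdot|-1)$ be uniform on $(0,1]$ and $[-1,0)$, respectively. Let $\mathcal F$ consist of $\frac12\operatorname{sign}(h)$ and of all finitely supported functions with values in $\{-1,0,1\}$. The latter have expected risk $\log2$, so $f^o=\frac12\operatorname{sign}$ and $R(f^o)=\log(1+e^{-1/2})<\log2$. The training features are almost surely distinct, so $\mathcal F$ realizes every sign pattern on them and $\rho=2$. Every empirical minimizer is a finitely supported function that reproduces the labels. Thus $\mu^+(\tf)=\mu^-(\tf)=0$ and $P_c=0$ for all $N$. Without the positive part, however, the right side of \eqref{eq:old} would tend to $1$ as $N\to\infty$ for every $d\in(0,\frac12)$.

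\emph{The two-sided bound is necessary.} For a given $N$, let $\mathcal H=\{1,-1,-3N\}$, and let $\mathcal F$ contain only $f(h)=h$, so that $f<B$. Under $\gamma=+1$ the feature equals $1$. Under $\gamma=-1$ it equals $-3N$ with probability $1/(50N)$ and $-1$ otherwise. Then $R(f^o)\leq\log(1+e^{-1})$, so $d=\frac12$ is admissible and $\frac12(\Delta-R(f^o))>0.08$. Since $\E|\tih_n-\tg_n|\leq0.03$, we have $\rho\leq2/\sqrt N+0.06$, and the right side of \eqref{eq:old} tends to $1$ as $N\to\infty$. On the other hand, with probability $1-(1-\frac1{100N})^N\geq1-e^{-0.01}$ some training feature equals $-3N$, and then $\tmu(f)<-2<-1.06\leq\mu^-(f)$. Hence $P_c\leq e^{-0.01}$ for every $N$.

\end{document}
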